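# Exact Information Complexity in Stochastic Convex Optimization: A Sharp Transition Between Memorization and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attias, Dziugaite, Haghifam, Livni and Roy gave a Lipschitz stochastic convex optimization problem on which every learner with excess error $\varepsilon$ has conditional mutual information (CMI) $\Omega(1/\varepsilon^2)$. Their theorem needs dimension $d=\Omega(n^2\log n)$, where $n$ is the sample size. We determine the least possible CMI on this problem, with its leading constant, for every ratio $d/n$. For failure probability $\delta$ bounded away from $1$, it equals
$$(1+o(1))\,(1-\delta)\,\frac{5\sqrt5-11}{2\varepsilon^2}\,\min\Big\{\log 2,\ \frac d{4n}\Big\}$$
nats, as $\varepsilon\to0$ with $d$ and $n\varepsilon^2$ large compared with $\log(2/\delta)$. We prove the analogous formula for their strongly convex problem. There is a sharp transition at $d=(4\log2)n$. Below it, adding Gaussian noise to the sample mean is optimal. Above it, memorizing a subsample is optimal. No combination of the two does better to leading order. We also determine, with its leading constant, how many training points an accurate learner must expose in high dimension.

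## 1 Introduction

The conditional mutual information (CMI) of Steinke and Zakynthinou [SZ20] measures how well a learner's output distinguishes its training points from fresh ones. Small CMI implies generalization. Attias, Dziugaite, Haghifam, Livni and Roy [ADHLR24] showed that in stochastic convex optimization (SCO) the CMI of an accurate learner cannot be small. For a linear loss on the Euclidean ball, excess error $\varepsilon$ forces CMI $\Omega(1/\varepsilon^2)$ once $d=\Omega(n^2\log n)$. For a quadratic loss, it forces $\Omega(1/\varepsilon)$.

A learner with more data than it needs can save information in two ways. It can use a few points and discard the others, paying one bit for each point used. It can also use all the points and add noise, paying a little for each. These methods might reinforce each other: the error of a small subsample looks like noise, so it might hide the remaining points at no extra cost. Bounds with unspecified constants cannot settle this. We therefore ask:

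> *What exactly is the least CMI of an accurate learner, and which learners attain it?*

### 1.1 Contributions

**Key result: the exact CMI–accuracy tradeoff.** For both problems of [ADHLR24], we show that the least CMI is asymptotic to
$$(1-\delta)\,m\,\min\{\log2,\ d/(4n)\}.$$
Here $m=(5\sqrt5-11)/(2\varepsilon^2)$ for the linear loss and $m=1/(2\varepsilon)$ for the quadratic loss (Theorem 4.1). Informally, the learner needs the precision of $m$ samples. Each unit of precision costs $\log2$ if obtained by memorization and $d/(4n)$ if obtained through noise. The lower bound contains Theorems 4.1 and 4.2 of [ADHLR24].

**The exact amount of memorization.** In high dimension, a membership test identifies about $(1-\delta)m$ training points of any accurate learner, and this number is optimal (Theorem 4.3).

**Minimizing CMI can force memorization.** When $d$ is proportional to $n$ and $n\gg m$, accurate private learners exist. Nevertheless, above the transition, every learner of asymptotically least CMI exposes about $(1-\delta)m$ points.

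### 1.2 Organization

Section 2 reviews earlier work, and Section 3 fixes definitions. Sections 4 and 5 state the results and their consequences. Section 6 derives the tradeoff from its main ingredients. The appendices contain the remaining proofs.

## 2 Related Work

**Information measures in SCO.** Livni [Liv23] proved that the mutual information between output and sample must grow with the dimension. Feldman, Lyu and Talwar [FLT26] found its optimal order for mean estimation, and showed that Gaussian noise attains that order. That quantity is an upper bound on CMI, so their lower bounds do not transfer.

Apart from [ADHLR24], the closest work is that of Yueksel [Yue26]. At the optimal sample size and for $d\gtrsim n$, it proves an $\Omega(n)$ lower bound on the information in the loss differences, and hence on CMI. The proof combines fingerprinting, an operator-norm bound and a second-moment inequality for a fair bit. Our proof for $n/d\to\infty$ is that argument with constants tracked. The argument loses a constant factor when $d\gtrsim n$, and Proposition 6.4 is the new step that removes the loss. To our knowledge, earlier work gives neither the leading constant nor the transition.

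**Memorization.** Tracing by correlation with the output goes back to [BUV14, DSSUV15]. Voitovych et al. [VHADLR25] trace $\Omega(1/\varepsilon^2)$ points in SCO at false-positive rate $\zeta$ when $d\gtrsim n^2\varepsilon^2\log(1/\zeta)$. Theorem 4.3(a) follows the counting argument of [ADHLR24, VHADLR25] and supplies the optimal constant. Lemma 6.3 refines the use of Fano's inequality in [ADHLR24].

**Fingerprinting and upper bounds.** We use the beta prior of Steinke and Ullman [SU17]. We need their identity for statistics that also depend on the unknown mean. This form comes from integration by parts, as in the van Trees inequality [GL95] and the score attack [CWZ23]. Bounding CMI by subsampling appears in [ADHLR24], and bounding it by compression or privacy appears in [SZ20]. Boosting confidence by validation is standard.

## 3 Preliminaries

**Notation.** Logarithms are natural, and $H_b$ is the binary entropy function. We write $\|\cdot\|$ for the Euclidean and operator norms, and $x^{(l)}$ for the $l$-th coordinate of $x$. By convention, $y/\|y\|=0$ when $y=0$.

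### 3.1 Stochastic Convex Optimization

Let $\mathcal Z=\{\pm1/\sqrt d\}^d$, and let $\mathcal D$ be a distribution on $\mathcal Z$ with mean $\mu$. The table gives the two problems of [ADHLR24], their excess population risks $\mathcal E_\mu$, and the number $m$ that we attach to each.

| Problem | Domain | Loss | $\mathcal E_\mu(\theta)$ | $m$ |
|---|---|---|---|---|
| $\mathcal P_{\rm cvx}$ | unit ball | $-\langle\theta,z\rangle$ | $\lVert\mu\rVert-\langle\theta,\mu\rangle$ | $\kappa/\varepsilon^2$ |
| $\mathcal P_{\rm scvx}$ | $\mathbb R^d$ | $\frac12\lVert\theta\rVert^2-\langle\theta,z\rangle$ | $\frac12\lVert\theta-\mu\rVert^2$ | $1/(2\varepsilon)$ |

The constant is
$$\kappa=\max_{0\le c\le1}\frac{c^2(1-c)}{1+c}=\frac{5\sqrt5-11}2\approx0.0902.\tag{1}$$
Indeed, the logarithmic derivative is $2/c-2/(1-c^2)$. It vanishes at $c=(\sqrt5-1)/2$, where the value is $c^5$.

An *$(\varepsilon,\delta)$-learner* is a randomized map $\mathcal A$ from $\mathcal Z^n$ to the domain with the following property. For every $\mathcal D$, if $S\sim\mathcal D^{\otimes n}$ and $\hat\theta=\mathcal A(S)$, then $\mathbb P(\mathcal E_\mu(\hat\theta)>\varepsilon)\le\delta$.

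### 3.2 Measure of Information Complexity

Let $\tilde Z=(Z_{j,i})_{j\in\{0,1\},i\in[n]}$ have i.i.d. entries from $\mathcal D$. Let $U$ be independent and uniform on $\{0,1\}^n$. The training set is $S=(Z_{U_i,i})_{i\in[n]}$, and the other $n$ points are *ghosts*. Define
$$\mathrm{CMI}_{\mathcal D}(\mathcal A)=I(\mathcal A(S);U\mid\tilde Z),\qquad \mathrm{CMI}^\star=\inf_{\mathcal A}\sup_{\mathcal D}\mathrm{CMI}_{\mathcal D}(\mathcal A),$$
where the infimum is over $(\varepsilon,\delta)$-learners.

The parameters $(n,d,\varepsilon,\delta)$ vary along an arbitrary sequence, and we always assume
$$\varepsilon\to0,\qquad d\to\infty,\qquad\limsup\delta<1.$$
Implicit constants may depend on fixed slack parameters and on assumed bounds for $n/d$ and $\delta$.

## 4 Main Results

### 4.1 CMI–Accuracy Tradeoff

**Theorem 4.1 (Exact CMI–accuracy tradeoff).** The following hold for both $\mathcal P_{\rm cvx}$ and $\mathcal P_{\rm scvx}$.

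(i) If $\max\{n,d\}/m\to\infty$, then
$$\mathrm{CMI}^\star\ge(1-o(1))\,(1-\delta)\,m\,\min\Big\{\log2,\frac d{4n}\Big\}.$$

(ii) If $\min\{d,\,n/m\}/\log(2/\delta)\to\infty$, then
$$\mathrm{CMI}^\star=(1+o(1))\,(1-\delta)\,m\,\min\Big\{\log2,\frac d{4n}\Big\}.$$

Neither part restricts $d/n$. In the setting of [ADHLR24] we have $\delta\to0$ and $d=\Omega(n^2\log n)$, and learnability requires $n=\Omega(m)$. Part (i) therefore applies there. It replaces their $\Omega(1/\varepsilon^2)$ by $(\kappa-o(1))/\varepsilon^2$ bits, and their $\Omega(1/\varepsilon)$ by $(1/2-o(1))/\varepsilon$ bits. When $n\gg m$, these same bounds already hold for $d\ge2.78\,n$.

### 4.2 Memorization

**Definition 4.2.** A *test* for a distribution $\mathcal D$ is a function $Q(\theta,z)\in\{0,1\}$, which may depend on $\mathcal D$. Its *false-positive rate* is $\mathbb P(Q(\hat\theta,Z)=1)$ for a fresh $Z\sim\mathcal D$. Its *recall* is the expected number of training points $z$ with $Q(\hat\theta,z)=1$. A sequence of $(\varepsilon,\delta)$-learners is *CMI-optimal* if $\sup_{\mathcal D}\mathrm{CMI}_{\mathcal D}\le(1+o(1))\mathrm{CMI}^\star$.

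**Theorem 4.3 (Exact recall).** Assume the hypothesis of Theorem 4.1(ii), and fix $\lambda\in(0,1)$.

(a) Suppose $dm/(n^2\log n)\to\infty$. For every $(\varepsilon,\delta)$-learner there are a distribution and a test with false-positive rate at most $n^{-2}$ and recall at least $(\lambda-o(1))(1-\delta)m$.

(b) Against a CMI-optimal learner, every test with false-positive rate at most $n^{-2}$ has recall at most $(1+o(1))(1-\delta)m$, under every distribution.

(c) Suppose $d/n\to a\in(4\log2,\infty)$. For every CMI-optimal learner there are a distribution and a test with false-positive rate $o(m/n)$ and recall at least $(\lambda-o(1))(1-\delta)m$.

## 5 Implications

Throughout this section, assume the hypothesis of Theorem 4.1(ii).

### 5.1 CMI and Privacy Favor Different Learners

The Gaussian learner of Appendix C is $\rho$-zero-concentrated differentially private with $\rho=O(md/n^2)$, by the standard Gaussian mechanism bound [BS16]. If $d=O(n)$, then $\rho\to0$. For $d\le(4\log2)n$, this learner is also CMI-optimal once its slack parameter is sent to zero. If $d/n$ tends to a larger constant, it remains accurate and private. By Theorem 4.3(c), however, minimizing CMI then requires exposing about $(1-\delta)m$ points.

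### 5.2 CMI-Based Generalization Bounds

On $\mathcal P_{\rm cvx}$, the CMI bound on the expected generalization gap is $\sqrt{8\,\mathrm{CMI}/n}$ [HRTSRD23]. By Theorem 4.1, some $(\varepsilon,\delta)$-learner makes this bound $O(\varepsilon)$ for all distributions if and only if $n=\Omega(\min\{\varepsilon^{-4},\sqrt d\,\varepsilon^{-2}\})$.

### 5.3 Improper Learners

The linear loss $f$ is extended to $\mathbb R^d$ in [ADHLR24] by $\tilde f(\theta,z)=\inf_{\|w\|\le1}\{f(w,z)+\|\theta-w\|\}$. This extension agrees with $f$ on the ball. Projecting an output onto the ball increases neither $\tilde f$ nor CMI. Hence Theorem 4.1 holds unchanged for improper learners of $\tilde f$.

**Remark (Scope).** The constants are exact for these two problems. We do not determine the worst constant over all Lipschitz convex losses, the constant for individual-sample CMI, or the exact value of $\mathrm{CMI}^\star$ when $n=O(m)$.

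## 6 Overview of the Characterization of CMI

### 6.1 Lower Bound

#### 6.1.1 Construction of Hard Distributions

For small $r>0$, put $\beta=(r^{-2}-1)/2$. Draw $p_1,\dots,p_d$ independently with density proportional to $(1-p^2)^{\beta-1}$ on $(-1,1)$. Set $\mu=(p_1,\dots,p_d)/\sqrt d$, and let $\mathcal D_\mu$ be the product distribution on $\mathcal Z$ with mean $\mu$. Since $\mathbb Ep_l^2=r^2$ and $\mathbb Ep_l^4\le3r^4$,
$$\mathbb E\|\mu\|^2=r^2,\qquad\mathbb E\big(\|\mu\|^2/r^2-1\big)^2\le2/d.\tag2$$

Run the experiment of Section 3.2 with $\mathcal D_\mu$. Expectations now include the draw of $\mu$. Write
$$x_{j,i}=Z_{j,i}-\mu,\qquad x_i=x_{U_i,i},\qquad x_i'=x_{1-U_i,i}.$$
Given $\mu$, the ghosts $x_i'$ are centered and independent of $(S,\hat\theta)$.

Let $\mathcal O=(\mu,\tilde Z,\hat\theta)$, and call functions of $\mathcal O$ *observable*. Put
$$\mathsf I=I(\mathcal O;U)=\mathbb E_\mu\mathrm{CMI}_{\mathcal D_\mu}(\mathcal A),\qquad t_i=\mathbb E[2U_i-1\mid\mathcal O].$$
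It suffices to bound $\mathsf I$ from below. Let $\psi(t)=\log2-H_b((1+t)/2)$. Pinsker's inequality and subadditivity of entropy give
$$\psi(t)\ge t^2/2,\qquad\mathbb E\sum_i\psi(t_i)\le\mathsf I.\tag3$$
For bounded observable $a_0,a_1$, conditioning on $\mathcal O$ gives
$$\mathbb E[a_{U_i}-a_{1-U_i}]=\mathbb E[t_i(a_1-a_0)].\tag4$$

#### 6.1.2 Properties of Accurate Learners

For a vector-valued function $G$ of $\mu$, define
$$\operatorname{div}G=\frac1d\sum_{l=1}^d(1-p_l^2)\frac{\partial G^{(l)}}{\partial\mu^{(l)}}.$$
The weights $1-p_l^2$ lie in $[0,1]$, and their average is $1-\|\mu\|^2$.

**Lemma 6.1 (Fingerprinting).** Let $G(S,\hat\theta,\mu)\in\mathbb R^d$ be bounded and uniformly Lipschitz in $\mu$. Then
$$\mathbb E\sum_i\langle G,x_i\rangle=2\beta\,\mathbb E\langle G,\mu\rangle-\mathbb E\operatorname{div}G.$$

Call $V=V(\hat\theta,\mu)\in\mathbb R^d$ a *test vector* if $\|V\|\le3$ and $V$ is $O(\sqrt m)$-Lipschitz in $\mu$. Its *correlation* is $M=\mathbb E\sum_i\langle V,x_i\rangle$.

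**Lemma 6.2 (Accuracy forces correlation).** Fix $\lambda\in(0,1)$. There are $r=\Theta(m^{-1/2})$ and a test vector $V$ such that, for every $(\varepsilon,\delta)$-learner,
$$M\ge(1-o(1))\sqrt{\lambda(1-\delta)\,m\,v}$$
for some number $v\ge\mathbb E\|V\|^2$ with $v=\Theta(1)$.

#### 6.1.3 CMI–Accuracy Tradeoff

The next lemma charges one bit for each identified point. It also keeps track of the information spent on the other pairs.

**Lemma 6.3.** Suppose that for each $\mu$ we are given a test with false-positive rate at most $\zeta\le1/2$. Let $\mathcal H$ be the set of $i$ for which the test accepts $Z_{0,i}$ or $Z_{1,i}$. Put
$$N=\mathbb E|\mathcal H|,\qquad\mathsf I_0=\mathbb E\sum_{i\notin\mathcal H}\psi(t_i).$$
Then $N\log2+\mathsf I_0\le\mathsf I+nH_b(\zeta)$. The same holds with any fixed distribution in place of the random $\mathcal D_\mu$.

**Proposition 6.4 (Memorization and noise contribute additively).** Suppose $n=\Theta(d)$, $n/m\to\infty$, $r=\Theta(m^{-1/2})$ and $\mathsf I=O(m)$. Let $V$ be a test vector, and set
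$$h=(n/m)^{1/8},\qquad\tau=h/\sqrt d.$$
Consider the test that accepts $z$ when $|\langle V,z-\mu\rangle|>\tau$. Its false-positive rate is $o(m/n)$, uniformly in $\mu$. With $N$ and $\mathsf I_0$ as in Lemma 6.3,
$$N\log2+\mathsf I_0\le\mathsf I+o(m),\tag5$$
$$M\le\sqrt{\mathbb E\|V\|^2\,\Big(N+\frac{4n}d\,\mathsf I_0\Big)}+o(\sqrt m).\tag6$$

The proof, in Appendix B.4, splits $V$ into a combination of the accepted training points and a residual. The two parts share the squared norm of $V$. The residual is nearly observable, so only its own norm can mask the remaining points. The first part could still correlate with those points through the learner's choice of what to expose. A second application of Lemma 6.1 shows that this correlation is negligible.

*Proof of Theorem 4.1(i).* Appending unused samples changes neither accuracy nor CMI. We may thus replace $n$ by $\max\{n,\lceil d/4\rceil\}$. For large $d$ this leaves $\min\{\log2,d/(4n)\}$ unchanged, and it ensures $n/m\to\infty$.

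Take any sequence of learners, fix $\lambda\in(0,1)$, and take $r,V,v$ from Lemma 6.2. By passing to subsequences, we may assume that $n/d$ has a limit in $[1/4,\infty]$. We may also assume $\mathsf I\le m$, since otherwise the claimed bound holds.

*Case 1: the limit is finite.* Lemma 6.2, (6) and (5) give
$$(\lambda-o(1))(1-\delta)m\le N+\frac{4n}d\mathsf I_0\le\max\Big\{\frac1{\log2},\frac{4n}d\Big\}\big(\mathsf I+o(m)\big).$$

*Case 2: $n/d\to\infty$.* Independence of the ghosts gives
$$\mathbb E\langle V,x_i'\rangle=0,\qquad \mathbb E\langle V,x_i\rangle\langle V,x_i'\rangle=0,\qquad \mathbb E\langle V,x_i'\rangle^2\le v/d.$$
Lemma A.2(a), applied to the training points, gives $\mathbb E\sum_i\langle V,x_i\rangle^2\le(n/d)(v+o(1))$. By (4), Cauchy–Schwarz and (3),
$$M^2=\Big(\mathbb E\sum_it_i\langle V,x_{1,i}-x_{0,i}\rangle\Big)^2\le2\,\mathsf I\cdot\frac{2n}d\,(v+o(1)).$$
Lemma 6.2 now yields $(4n/d)\,\mathsf I\ge(\lambda-o(1))(1-\delta)m$.

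In both cases, let $\lambda\uparrow1$. ∎

### 6.2 Matching Upper Bound

**Theorem 6.5.** Under the hypothesis of Theorem 4.1(ii),
$$\mathrm{CMI}^\star\le(1+o(1))(1-\delta)\,m\min\{\log2,d/(4n)\}.$$

The proof, in Appendix C, uses two learners. The first tries disjoint blocks of about $m$ points and keeps the first whose mean passes a validation check. The second adds Gaussian noise of total variance about $1/m$ to the sample mean. Theorems 6.5 and 4.1(i) together prove Theorem 4.1(ii).

## Appendix A. Technical Lemmas

In this appendix $\mu$ is fixed, $x=Z-\mu$ with $Z\sim\mathcal D_\mu$, and $C$ denotes a universal constant.

**Lemma A.1.** For a fixed vector $u$, the variable $\langle u,x\rangle$ is centered and sub-Gaussian with variance proxy $\|u\|^2/d$. If $\|u\|\le3$ and $h>0$, each of its two tails beyond $h/\sqrt d$ has probability at most $e^{-h^2/18}$. Moreover,
$$\mathbb E\big[\langle u,x\rangle^2\,\mathbf 1\{|\langle u,x\rangle|>h/\sqrt d\}\big]\le Ce^{-h^2/36}/d.$$

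*Proof.* Apply Hoeffding's lemma to each coordinate. The last bound follows from Cauchy–Schwarz and $\mathbb E\langle u,x\rangle^4\le C/d^2$. ∎

**Lemma A.2.** Let $X$ be a $\nu\times d$ matrix whose rows are independent copies of $x$.

(a) For $q\ge0$, with probability at least $1-2e^{-q}$,
$$\|X\|^2\le\frac\nu d+\frac Cd\big(\sqrt{\nu(d+q)}+d+q\big).$$
Consequently, $\mathbb E(\|X\|^2-\nu/d)_+\le C(1+\sqrt{\nu/d})$.

(b) Let $1\le s\le\nu$ be an integer and $q=s\log(e\nu/s)$. With probability at least $1-2e^{-s}$, every principal submatrix of $XX^\top$ of order at most $s$ is within
$$\|\mu\|^2+C\big(\sqrt{q/d}+q/d\big)$$
of the identity in operator norm.

*Proof.* This is the usual net argument; see [BDDW08] and [Ver18, Sections 2.8 and 4.4]. We use two standard facts.

First, consider a sum of squares of $\ell$ independent sub-Gaussian variables with variance proxy $1/d$. By Bernstein's inequality, it is within $C(\sqrt{\ell q'}+q')/d$ of its mean, except with probability $2e^{-q'}$.

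Second, the unit sphere of $\mathbb R^s$ has a $1/4$-net of size at most $9^s$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net.

For (a), fix a unit $u\in\mathbb R^d$. Then $\|Xu\|^2$ is such a sum with $\ell=\nu$. Apply the net bound to $X^\top X-\mathbb EX^\top X$ with $q'=q+d\log9$, and use $\|\mathbb EX^\top X\|\le\nu/d$. Integrating the tail gives the expectation bound.

For (b), fix a unit $u\in\mathbb R^\nu$. Then $\|X^\top u\|^2$ is such a sum with $\ell=d$ and mean $1-\|\mu\|^2$. Take a union bound over the at most $(e\nu/s)^s$ supports of size $s$ and their nets, with $q'=q+s\log9+s\le5q$. ∎

## Appendix B. Proofs for the Lower Bound

### B.1 Proof of Lemma 6.1

The output $\hat\theta$ is independent of $\mu$ given $S$. So, given $(S,\hat\theta)$, the $p_l$ are independent, and $p_l$ has density
$$\pi(p)\propto(1+p)^{\beta-1+n_+}(1-p)^{\beta-1+n_-}.$$
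Here $n_\pm$ count the signs in coordinate $l$ of $S$. Differentiation gives
$$\big((1-p^2)\pi(p)\big)'=\big(n_+-n_--(n+2\beta)p\big)\pi(p)=\sqrt d\,\Big(\sum_ix_i^{(l)}-2\beta\mu^{(l)}\Big)\pi(p).$$
Multiply by $G^{(l)}$ and integrate by parts. The boundary terms vanish because $\beta>0$. Since $\partial/\partial p_l=d^{-1/2}\,\partial/\partial\mu^{(l)}$, we obtain
$$\mathbb E\Big[G^{(l)}\Big(\sum_ix_i^{(l)}-2\beta\mu^{(l)}\Big)\Big]=-\frac1d\,\mathbb E\Big[(1-p_l^2)\frac{\partial G^{(l)}}{\partial\mu^{(l)}}\Big].$$
Sum over $l$. ∎

### B.2 Proof of Lemma 6.2

We first choose constants $0<c_0<c<c_1<1$, a scale $r$, and a function $\theta$ of $\hat\theta$ with $\|\theta\|\le1$, such that
$$\mathbb P(\langle\theta,\mu\rangle\ge cr)\ge1-\delta-o(1),\qquad\frac{c_0^2}{(1-c_0^2)r^2}\ge\lambda m.\tag7$$

For $\mathcal P_{\rm cvx}$, take $\theta=\hat\theta$ and $r=\varepsilon/(1-c_1)$. Success means $\langle\theta,\mu\rangle\ge\|\mu\|-(1-c_1)r$, so the first part of (7) follows from (2). By (1), the second part holds when $c_0$ and $c_1$ are close enough to $(\sqrt5-1)/2$.

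For $\mathcal P_{\rm scvx}$, take $\theta=\hat\theta/\|\hat\theta\|$ and $r^2=2\varepsilon/(1-c_1^2)$. If $\|\hat\theta-\mu\|^2\le2\varepsilon<\|\mu\|^2$, then $\hat\theta\ne0$ and
$$2\langle\hat\theta,\mu\rangle\ge\|\hat\theta\|^2+\|\mu\|^2-2\varepsilon\ge2\|\hat\theta\|\sqrt{\|\mu\|^2-2\varepsilon}.$$
Thus $\langle\theta,\mu\rangle\ge r\sqrt{c_1^2+\|\mu\|^2/r^2-1}$, and (2) again gives the first part of (7). For the second, choose $c_0^2>\lambda$ and then $c_1$ close to $c_0$.

Now fix a smooth function $\omega:\mathbb R\to[0,1]$ that vanishes on $(-\infty,c_0]$ and equals $1$ on $[c,\infty)$. Let $\Pi$ be the projection onto the ball of radius $2$. Define
$$u=\langle\theta,\mu\rangle/r,\qquad V=\omega(u)\big(\theta-c_0\Pi(\mu/r)\big),\qquad\bar\omega=\mathbb E\,\omega(u).$$
Then $\|V\|\le3$ and $V$ is $O(1/r)$-Lipschitz in $\mu$, so $V$ is a test vector. By (7), $\bar\omega\ge1-\delta-o(1)$.

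On the event $\|\mu\|<2r$, the projection is inactive. Since $u\ge c_0$ whenever $\omega(u)\ne0$, on this event
$$\|V\|^2\le\omega(u)\big(1-2c_0^2+c_0^2\|\mu\|^2/r^2\big),$$
$$\langle V,\mu\rangle\ge-r\,\big|\|\mu\|^2/r^2-1\big|,$$
$$-\operatorname{div}V=\frac{c_0}r\,\omega(u)(1-\|\mu\|^2)+O\Big(\frac1{rd}\Big).$$
The last error term comes from differentiating $\omega(u)$ and using $\sum_l|\theta^{(l)}|\,|\theta^{(l)}-c_0\mu^{(l)}/r|\le3$.

By (2), the complementary event has probability $o(1)$. There we use $\|V\|\le3$, $|\operatorname{div}V|=O(1/r)$ and $\mathbb E[\|\mu\|\mathbf 1\{\|\mu\|\ge2r\}]=o(r)$. Take expectations, and apply (2), Lemma 6.1 and $2\beta\le r^{-2}$. This gives
$$\mathbb E\|V\|^2\le(1-c_0^2)\bar\omega+o(1),\qquad M\ge(c_0\bar\omega-o(1))/r.$$
Let $v=\max\{\mathbb E\|V\|^2,(1-c_0^2)\bar\omega\}$. Then $v=\Theta(1)$, $M$ is eventually positive, and
$$\frac{M^2}v\ge(1-o(1))\frac{\bar\omega\,c_0^2}{(1-c_0^2)r^2}\ge(1-o(1))\lambda(1-\delta)m.\qquad∎$$

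### B.3 Proof of Lemma 6.3

The set $\mathcal H$ is observable. For $i\in\mathcal H$, guess that an accepted member of pair $i$ is the training point. This guess is wrong only if the ghost is accepted. The least possible error probability given $\mathcal O$ is $(1-|t_i|)/2$. Hence $e_i=\mathbf 1\{i\in\mathcal H\}(1-|t_i|)/2$ satisfies $\mathbb Ee_i\le\zeta$. We also have
$$\mathbf 1\{i\in\mathcal H\}\,\psi(t_i)=\mathbf 1\{i\in\mathcal H\}\log2-H_b(e_i).$$
Since $H_b$ is concave and increases on $[0,1/2]$, we get $\mathbb EH_b(e_i)\le H_b(\zeta)$. Sum over $i$ and apply (3). The argument does not use the form of $\mathcal D_\mu$. ∎

### B.4 Proof of Proposition 6.4

We have $h\to\infty$ and $n=mh^8$. By Lemma A.1, the false-positive rate is at most $\zeta=2e^{-h^2/18}$. This is smaller than every fixed power of $1/h$. So $n\zeta$ and $nH_b(\zeta)$ are $o(m)$, and Lemma 6.3 gives (5). In particular,
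$$N=O(m),\qquad\mathsf I_0=O(m),\qquad N\tau^2=O(h^{-6}).\tag8$$
It remains to prove (6).

**Step 1: Decomposition.** Let $X$ be the $2n\times d$ matrix with rows $x_a$, indexed by $a=(j,i)$. Define the scores and their soft thresholds by
$$T=XV,\qquad\eta_a=\operatorname{sign}(T_a)\,(|T_a|-\tau)_+.$$
For any vector indexed by $a$, a single subscript $i$ denotes the training entry of pair $i$, and a prime denotes the ghost entry. Put
$$g=\sum_i\eta_ix_i,\qquad g'=\sum_i\eta_i'x_i',\qquad R=V-g,\qquad\tilde R=V-X^\top\eta=R-g'.$$
Then
$$M=\mathbb E\sum_i\langle g,x_i\rangle+\mathbb E\sum_i\langle R,x_i\rangle.\tag9$$
The vector $R$ is a function of $(S,\hat\theta,\mu)$, so it is independent of the ghosts given $\mu$. The vector $\tilde R$ is observable.

**Step 2: Geometry of the residual.** Let $s=\lceil d/h\rceil$. Then $s=\Omega(d^{7/8})$ and $s\log(2en/s)=o(d)$. By Hoeffding's inequality, $\|\mu\|^2\le r^2+d^{-1/4}$ except with probability $e^{-2\sqrt d}$. Together with Lemma A.2, this gives an event $\mathcal G$ on which both of the following hold, with deterministic bounds:

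- $\|X\|=O(1)$;
- every principal submatrix of $XX^\top$ of order at most $s$ is within $o(1)$ of the identity.

The probability of $\mathcal G^c$ is smaller than every fixed power of $1/d$. Every random quantity below is bounded by a fixed power of $d$. So $\mathcal G^c$ contributes $O(d^{-10})$ to each expectation.

By Lemma A.1, $\mathbb E\sum_i(\eta_i')^2=O(e^{-h^2/36})$. Therefore
$$\mathbb E\|g'\|^2+\mathbb E\|Xg'\|^2=O\big(e^{-h^2/36}+d^{-10}\big)=o(m/n).\tag{10}$$

Let $w=(XX^\top-\mathrm{Id})\eta$, and define
$$B=(\{0,1\}\times\mathcal H)\cup\{a:|w_a|>\tau\}.$$
On $\mathcal G$, the norms of $T$, $\eta$ and $w$ are $O(1)$. Hence $|B|=O(\tau^{-2})=O(d/h^2)$, which is eventually at most $s$. Since $B$ contains the support of $\eta$, the submatrix bound gives
$$\|w_B\|=o(1)\quad\text{on }\mathcal G.\tag{11}$$

Let $y=X\tilde R=(T-\eta)-w$, and note that $|T_a-\eta_a|\le\tau$. Thus $y_a^2\le2\tau^2+2w_a^2$. Also, $|y_a|>2\tau$ implies $|w_a|>\tau$ and $|y_a|\le2|w_a|$. By (8) and (11),
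$$\mathbb E\sum_{i\in\mathcal H}(y_{0,i}^2+y_{1,i}^2)=o(1),\qquad\mathbb E\sum_ay_a^2\,\mathbf 1\{|y_a|>2\tau\}=o(1).\tag{12}$$

Finally, expanding the square gives
$$\|\tilde R\|^2=\|V\|^2-2\langle T,\eta\rangle+\|\eta\|^2+\langle\eta_B,w_B\rangle.$$
Put $v_1=\mathbb E\|\eta\|^2$ and $v_2=\mathbb E\|\tilde R\|^2$. Since $\langle T,\eta\rangle\ge\|\eta\|^2$, (11) yields
$$v_1+v_2\le\mathbb E\|V\|^2+o(1).\tag{13}$$

**Step 3: Second moment of the residual scores.** We show that
$$\mathbb E\sum_i(y_{1,i}-y_{0,i})^2\le\frac{2n}d\,v_2+o(1).\tag{14}$$
Independence of the ghosts gives
$$\mathbb E\sum_i\langle R,x_i'\rangle^2\le\frac nd\,\mathbb E\|R\|^2,\qquad\mathbb E\sum_i\langle R,x_i\rangle\langle R,x_i'\rangle=0.$$
The vectors $\tilde R$ and $y$ have mean squared norm $O(1)$. By (10), they differ from $R$ and $XR$ by vectors of mean squared norm $o(1)$. Cauchy–Schwarz therefore gives
$$\mathbb E\sum_i(y_i')^2\le\frac nd\,v_2+o(1),\qquad\mathbb E\sum_iy_iy_i'=o(1).\tag{15}$$
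To compare training scores with ghost scores, let $\phi(z)=\min\{z^2,4\tau^2\}$. Since $y$ is observable, (4) and (3) give
$$\mathbb E\sum_i\big(\phi(y_i)-\phi(y_i')\big)\le4\tau^2\,\mathbb E\sum_i|t_i|\le4\tau^2\sqrt{2n\mathsf I}=O(h^{-2}).$$
With the second part of (12), this shows $\mathbb E\sum_iy_i^2\le\mathbb E\sum_i(y_i')^2+o(1)$. Combining this with (15) proves (14).

**Step 4: Correlation of the residual.** We have $\mathbb E\langle R,x_i'\rangle=0$ and $R=\tilde R+g'$. So, by (4),
$$\mathbb E\sum_i\langle R,x_i\rangle=\mathbb E\sum_it_i(y_{1,i}-y_{0,i})+\mathbb E\Big\langle g',\sum_i(x_i-x_i')\Big\rangle.$$
We apply Cauchy–Schwarz three times.

- The last term is at most $\sqrt{2n\,\mathbb E\|g'\|^2}=o(\sqrt m)$, by (10).
- The indices $i\in\mathcal H$ contribute at most $\sqrt N\cdot o(1)=o(\sqrt m)$, by $|t_i|\le1$, (12) and (8).
- The other indices contribute at most $\sqrt{2\mathsf I_0}\,\sqrt{2nv_2/d+o(1)}$, by $t^2\le2\psi(t)$ and (14).

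Hence
$$\mathbb E\sum_i\langle R,x_i\rangle\le\sqrt{v_2\cdot\frac{4n}d\,\mathsf I_0}+o(\sqrt m).\tag{16}$$

**Step 5: Correlation of the memorized part.** With $S$ and $\hat\theta$ fixed, $g$ is Lipschitz in $\mu$. Since $\partial x_i^{(l)}/\partial\mu^{(l)}=-1$, Lemma 6.1 gives
$$\mathbb E\sum_i\langle g,x_i\rangle=2\beta\,\mathbb E\langle g,\mu\rangle+\mathbb E\Big[(1-\|\mu\|^2)\sum_i\eta_i\Big]-\frac1d\,\mathbb E\sum_{i,l}(1-p_l^2)\,x_i^{(l)}\frac{\partial\eta_i}{\partial\mu^{(l)}}.$$

For the first term, let $u=\mu/\|\mu\|$. Since $\eta_i=0$ for $i\notin\mathcal H$,
$$|\mathbb E\langle g,\mu\rangle|\le\big(\mathbb E\,\|\mu\|^2\|\eta\|^2\big)^{1/2}\Big(\mathbb E\sum_{i\in\mathcal H}\langle u,x_i\rangle^2\Big)^{1/2}.$$
By Lemma A.2(a), $\mathbb E[\|\eta\|^2\mid\mu]\le9\,\mathbb E[\|X\|^2\mid\mu]=O(1)$. So the first factor is $O(r)$. For the second factor, split according to whether $|\langle u,x_i\rangle|\le\tau$. By Lemma A.1 and (8), its square is at most $N\tau^2+O(e^{-h^2/36})=o(1)$. As $2\beta\le r^{-2}$, the first term is $o(1/r)=o(\sqrt m)$.

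The second term is at most $\mathbb E\sum_{i\in\mathcal H}|\eta_i|\le\sqrt{Nv_1}$.

For the third term, $\|x_i\|\le2$ and $\eta_i$ is $O(\sqrt m)$-Lipschitz in $\mu$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set, so only $i\in\mathcal H$ contribute. This term is therefore $O(N\sqrt m/d)=o(\sqrt m)$. In total,
$$\mathbb E\sum_i\langle g,x_i\rangle\le\sqrt{v_1N}+o(\sqrt m).\tag{17}$$

**Step 6: Conclusion.** By (9), (16), (17) and Cauchy–Schwarz,
$$M\le\sqrt{(v_1+v_2)\Big(N+\frac{4n}d\,\mathsf I_0\Big)}+o(\sqrt m).$$
Now (13) and (8) give (6). ∎

## Appendix C. Proof of Theorem 6.5

For $\mathcal P_{\rm cvx}$, let $\theta(y)=y/\|y\|$ and $\operatorname{err}(k)=\sqrt{\kappa/k}$. For $\mathcal P_{\rm scvx}$, let $\theta(y)=y$ and $\operatorname{err}(k)=1/(2k)$. In both cases $\operatorname{err}(m)=\varepsilon$. For all $a\ge0$ and $k>0$,
$$a\Big(1-\frac a{\sqrt{a^2+1/k}}\Big)\le\sqrt{\kappa/k}.\tag{18}$$
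To see this, put $c=a/\sqrt{a^2+1/k}$. The square of the left side is $c^2(1-c)/(k(1+c))$, so (1) applies.

Fix $\gamma\in(0,1/4)$ and put $\delta'=\gamma\delta$. Let $k$ be the least integer with $\operatorname{err}(k)\le(1-3\gamma)\varepsilon$. Then
$$m\le k\le m/(1-3\gamma)^2+1.$$
Let $\mathcal D$ be arbitrary, with mean $\mu$, and write $a=\|\mu\|$. All estimates below are uniform in $\mathcal D$.

The sample mean $\hat\mu$ satisfies $\mathbb E\|\hat\mu-\mu\|\le n^{-1/2}$. By the bounded differences inequality, there is an event $E$ of probability at least $1-\delta'/2$ on which
$$\|\hat\mu-\mu\|\le\frac{1+\sqrt{2\log(2/\delta')}}{\sqrt n}=o(m^{-1/2}).\tag{19}$$
We construct two $(\varepsilon,\delta')$-learners.

### C.1 The Subsampling Learner

Let $y$ be the mean of a block of $k$ samples. Then $\mathbb Ey=\mu$ and $\mathbb E\|y-\mu\|^2\le1/k$. Call the block *good* if $\mathcal E_\mu(\theta(y))\le(1-2\gamma)\varepsilon$. We claim that a block is good with probability at least $q=\gamma^2/180$.

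For $\mathcal P_{\rm scvx}$, Markov's inequality gives probability at least $\gamma$.

For $\mathcal P_{\rm cvx}$, every block is good if $a\le\varepsilon/4$. Otherwise, put $b=\sqrt{a^2+1/k}$. Then $\mathbb E\|y\|^2\le b^2$ and $a\le\mathbb E\|y\|\le b$. By (18),
$$\mathbb E\big[\|y\|\,\mathcal E_\mu(\theta(y))\big]=a\,\mathbb E\|y\|-a^2\le a(1-a/b)\,\mathbb E\|y\|\le(1-3\gamma)\varepsilon\,\mathbb E\|y\|.$$
Apply Markov's inequality to the law reweighted by $\|y\|$, and then Cauchy–Schwarz:
$$\gamma a\le\gamma\,\mathbb E\|y\|\le\mathbb E[\|y\|\mathbf 1\{\text{good}\}]\le b\sqrt{\mathbb P(\text{good})}.$$
Since $b^2/a^2\le1+16/\kappa<180$, the claim follows.

Form $K=\lceil\log(2/\delta')/q\rceil$ disjoint blocks, with means $y_1,\dots,y_K$. The hypothesis ensures that $Kk\le n$ eventually. Let $J$ be the first index with
$$\mathcal E_{\hat\mu}(\theta(y_J))\le(1-\gamma)\varepsilon,$$
and set $J=K$ if there is none. The learner outputs $\theta(y_J)$.

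On $E$, (19) gives $|\mathcal E_{\hat\mu}-\mathcal E_\mu|=o(\varepsilon)$ for $\mathcal P_{\rm cvx}$, and $|\sqrt{\mathcal E_{\hat\mu}}-\sqrt{\mathcal E_\mu}|=o(\sqrt\varepsilon)$ for $\mathcal P_{\rm scvx}$. Both bounds are uniform over the domain. So, on $E$, every good block passes the check, and every passing block has excess error at most $\varepsilon$. The failure probability is at most $\delta'/2+(1-q)^K\le\delta'$.

The same observation gives $\mathbb EJ\le1/q+K\delta'/2=O(1)$. The entropy of a positive integer variable $J$ is at most $\log(e\,\mathbb EJ)$. Given $\tilde Z$, the output is determined by $J$ and the $k$ selection bits of block $J$. Therefore
$$\mathrm{CMI}_{\mathcal D}\le k\log2+O(1).\tag{20}$$

### C.2 The Gaussian Learner

Output $\theta(y)$, where $y=\hat\mu+\xi$ and $\xi\sim\mathcal N(0,\mathrm{Id}/(kd))$.

Let $\bar\mu$ be the mean of all $2n$ points of $\tilde Z$. Then
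$$\hat\mu-\bar\mu=\frac1{2n}\sum_i(2U_i-1)(Z_{1,i}-Z_{0,i}),\qquad\mathbb E\|\hat\mu-\bar\mu\|^2\le\frac1{2n}.$$
The information $I(y;U\mid\tilde Z)$ is at most the expected divergence of the law of $y$ given $(U,\tilde Z)$ from any reference law depending only on $\tilde Z$. Taking $\mathcal N(\bar\mu,\mathrm{Id}/(kd))$ as the reference gives
$$\mathrm{CMI}_{\mathcal D}\le\frac{kd}2\,\mathbb E\|\hat\mu-\bar\mu\|^2\le\frac{kd}{4n}.\tag{21}$$

For accuracy, recall that $\log(2/\delta')=o(d)$. By Gaussian concentration and (19), with probability at least $1-\delta'$,
$$\|y-\mu\|\le(1+o(1))/\sqrt k,\qquad|\langle y-\mu,\mu\rangle|\le a\cdot o(1/\sqrt k).$$
For $\mathcal P_{\rm scvx}$, the excess error is then at most $(1+o(1))\operatorname{err}(k)\le\varepsilon$.

For $\mathcal P_{\rm cvx}$, every output is accurate if $a\le\varepsilon/2$. Otherwise, the component of $y$ along $\mu$ is at least $(1-o(1))a$. The orthogonal component has norm at most $(1+o(1))/\sqrt k$. The cosine of the angle between $y$ and $\mu$ is therefore at least $a/\sqrt{a^2+1/k'}$ for some $k'=(1-o(1))k$. By (18), the excess error is at most $\operatorname{err}(k')\le\varepsilon$.

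### C.3 Using the Failure Probability

Take whichever learner has the smaller bound among (20) and (21). Flip an independent coin: output $0$ with probability $\delta-\delta'$, and run the learner otherwise. The result is an $(\varepsilon,\delta)$-learner. Revealing the coin cannot decrease CMI, so its CMI is at most
$$(1-\delta+\gamma\delta)\,\frac{(1+o(1))\,m}{(1-3\gamma)^2}\,\min\Big\{\log2,\frac d{4n}\Big\}.$$
Since $\limsup\delta<1$, letting $\gamma\downarrow0$ proves the theorem. ∎

## Appendix D. Proof of Theorem 4.3

**Part (a).** Take $r,V,v$ from Lemma 6.2. Accept $z$ when $\langle V,z-\mu\rangle>\tau$, where now $\tau=6\sqrt{\log(n)/d}$. By Lemma A.1, the false-positive rate is at most $n^{-2}$ for every $\mu$. The hypotheses give $n\tau=o(\sqrt m)$ and $n=o(d)$.

Apply Lemma A.2(b) to the matrix of centered training points, with $s=\nu=n$. On the exceptional event, use that its squared norm is at most $4n$. Since $\mathbb E\|\mu\|^2\to0$, we get $\mathbb E\sum_i\langle V,x_i\rangle^2\le v+o(1)$.

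Let $N_1$ be the recall averaged over $\mu$. Splitting the scores at $\tau$ and applying Cauchy–Schwarz gives
$$M\le n\tau+\sqrt{N_1(v+o(1))}.$$
By Lemma 6.2, $N_1\ge(\lambda-o(1))(1-\delta)m$. Some $\mu$ attains at least this average.

**Part (b).** Apply Lemma 6.3 with the fixed distribution. The recall is at most $N$, and
$$N\log2\le(1+o(1))\mathrm{CMI}^\star+nH_b(n^{-2})\le(1+o(1))(1-\delta)m\log2.$$

**Part (c).** Let $b=(4\log2)/a<1$ and $\lambda'=b+\lambda(1-b)$. Apply Lemma 6.2 with $\lambda'$, and use the test of Proposition 6.4. CMI-optimality and (5) give
$$\mathsf I_0\le\big((1-\delta)m-N\big)\log2+o(m).$$
Lemma 6.2 and (6) then give
$$\lambda'(1-\delta)m\le N+b\big((1-\delta)m-N\big)+o(m).$$
Rearranging, $N\ge(\lambda-o(1))(1-\delta)m$. The expected number of accepted ghosts is $o(m)$ for every $\mu$. So the recall averaged over $\mu$ is at least $N-o(m)$, and some $\mu$ attains at least this average. ∎
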